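# Finding Consistent Tree Patterns by Changing One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Ishizaka, Arimura and Shinohara on the class $\mathcal{TP}^2$ of sets of at most two tree patterns. The theorem states that, over an alphabet of at least three symbols, the consistency problem for $\mathcal{TP}^2$ can be solved in polynomial time using membership queries to a minimally consistent oracle. First, we take a positive example covered by only one of the oracle's patterns, and show that small changes to it reveal which other examples that pattern covers. Next, we try each positive example in this role and check the resulting partition of the examples. The proof is self-contained, and all the queries can be written down before any is answered. The same procedure also works with restricted subset queries.

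## 1 Introduction

In a consistency problem, we are given positive and negative examples and look for a hypothesis of a prescribed form that separates them. For a single tree pattern, that is, a first order term, it suffices to test the least generalization [8, 9] of the positive examples. For two tree patterns, Ishizaka, Arimura and Shinohara [7] showed that the problem is NP-complete. Their main result [7, Theorem 17] is that it becomes solvable in polynomial time when membership queries are answered according to a smallest consistent hypothesis.

Their proof has two stages. The first is a top-down search guided by subset queries. It needs a complete refinement operator, an invariant of the search, a termination argument, and the compactness of tree pattern languages [3]. The second stage simulates each subset query by membership queries. Arimura, Ishizaka and Shinohara [2] later gave an exact learning algorithm for unions of $k$ tree patterns. This offers another route to the theorem, since equivalence queries can be answered from the examples. That route also has two stages: an analysis of successive hypotheses and a simulation of subset queries.

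In this paper, we replace both stages by one lemma about two examples. Suppose that the oracle's patterns are $p$ and $q$, and that an example $t$ is covered by $p$ but not by $q$. To decide whether $p$ covers another example $s$, we regard $t$ as an instance of the least generalization of $t$ and $s$, and change the value of one variable at a time. Then $p$ covers $s$ exactly when the oracle accepts all the changed terms. This gives the required partition of the positive examples directly. No hypothesis is ever updated, so there is no invariant or termination argument, and compactness is not invoked.

Several ingredients come from earlier work. Flipping single bits of an assignment that satisfies exactly one term is a familiar device for learning DNF formulas (see e.g. [5, 4]). Queries asking whether two examples share a term are studied in [10]. Covering the leftover examples by their least generalization is taken from [7]. Our pigeonhole step, on three instances with different function symbols, is the usual idea behind compactness, and a related argument appears in [7, Lemma 15]. What we add is to apply this step at $t$, where it can be carried out for each variable separately.

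## 2 Preliminaries

Fix a finite alphabet $\Sigma$ of function symbols with arities, including a constant. A *tree pattern* is a first order term built from $\Sigma$ and variables. It is *ground* if no variable occurs in it. The symbol at the root of a non-variable pattern is its *principal functor*. For a ground pattern $t$, $size(t)$ counts the symbol occurrences in $t$, and the size of a set is the sum of the sizes of its members.

The result $p\theta$ of applying a substitution $\theta$ to $p$ is an *instance* of $p$. We write $L(p)$ for the set of ground instances of $p$, so that $L(p\theta)\subseteq L(p)$. A *hypothesis* is a finite set $H$ of tree patterns, and $L(H)=\bigcup_{p\in H}L(p)$. The hypotheses with at most $k$ members form the class $\mathcal{TP}^k$.

We recall the construction of Plotkin [8] and Reynolds [9] (see also [6]). The *least generalization* $lg(t_1,\ldots,t_m)$ of a nonempty list of ground patterns is given by two rules.

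1. If all the $t_j$ have the same principal functor $f$, say $t_j=f(t_{j1},\ldots,t_{jn})$ with $n\geq 0$, it is $f(lg(t_{11},\ldots,t_{m1}),\ldots,lg(t_{1n},\ldots,t_{mn}))$.
2. Otherwise it is a variable $Z_{(t_1,\ldots,t_m)}$, where different lists index different variables.

In particular, $lg(t,\ldots,t)=t$. Let $r$ be a tree pattern with ground instances $r\theta_1,\ldots,r\theta_m$. Rule 1 copies the function symbols of $r$, so induction on $r$ gives

$$lg(r\theta_1,\ldots,r\theta_m)=r\,\{X/lg(X\theta_1,\ldots,X\theta_m)\mid X\text{ occurs in }r\}. \tag{1}$$

For a finite set $S$, we obtain $lg(S)$ by listing $S$ in some order. We put $lg(\emptyset)=\perp$ and $L(\perp)=\emptyset$. The placeholder $\perp$ is deleted from any hypothesis in which it appears.

**Proposition 1** ([8, 9])**.** *Let $S$ be a finite set or list of ground patterns. Then $S\subseteq L(lg(S))$. Moreover, if $S\subseteq L(p)$, then $L(lg(S))\subseteq L(p)$.*

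*Proof.* The empty case is trivial, so let $S$ be $t_1,\ldots,t_m$. Replacing each variable $Z_{(u_1,\ldots,u_m)}$ by $u_j$ turns $lg(S)$ into $t_j$. If $t_j=p\theta_j$ for every $j$, then $lg(S)$ is an instance of $p$ by (1). $\square$

The recursion makes at most one call for each symbol occurrence in $t_1$. Hence $lg(S)$ is computable in polynomial time.

## 3 Consistency problem

Throughout, $T$ and $F$ are disjoint nonempty finite sets of ground patterns, the positive and the negative examples. A hypothesis $H$ is *consistent* with $\langle T,F\rangle$ when $L(H)$ contains all of $T$ and none of $F$. This can be checked in polynomial time by matching each pattern against each example. The *consistency problem for $\mathcal{TP}^k$* asks whether some member of $\mathcal{TP}^k$ is consistent with $\langle T,F\rangle$. As in [7], we also require the algorithm to produce such a member when there is one.

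## 4 A polynomial time algorithm using queries

In this section we assume $|\Sigma|\geq 3$, as does [7]. The further assumption made there for membership queries, that some symbol has positive arity, is not used.

### 4.1 Queries and minimally consistent oracles

We use the oracles of [7]. A *minimally consistent oracle* holds a fixed hypothesis $H$ that is consistent with $\langle T,F\rangle$ and has as few members as possible. The algorithm does not know $H$, which may have more than two members. A *membership query* asks whether $u\in L(H)$ for a ground pattern $u$. A *restricted subset query* [1] asks whether $L(r)\subseteq L(H)$ for a tree pattern $r$. In both cases the reply is only "Yes" or "No".

### 4.2 Neighbors of an example

Fix ground patterns $c_1,c_2,c_3$ with pairwise different principal functors. They are obtained by choosing three symbols of $\Sigma$ and filling their argument places, if any, with a constant.

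Given ground patterns $t$ and $s$, let $r=lg(t,s)$ and write $t=r\tau$. For a variable $X$ of $r$ and a pattern $u$, let $t[X\leftarrow u]$ be the instance of $r$ in which $X$ is replaced by $u$ and every other variable $Y$ by $Y\tau$. We call the three ground patterns $t[X\leftarrow c_i]$ the *neighbors at $X$*, and put

$$N(t,s)=\{\,t[X\leftarrow c_i]\mid X\text{ occurs in }r,\ 1\leq i\leq 3\,\}.$$

For example, let $c_1,c_2,c_3$ be $a$, $b$, $f(a,a)$. If $t=f(a,b)$ and $s=f(b,b)$, then $r=f(X,b)$, and the neighbors are $f(a,b)$, $f(b,b)$ and $f(f(a,a),b)$.

**Lemma 2.** *Let $t\in L(p)-L(q)$, where $q$ may be $\perp$. Then, for every ground pattern $s$,*

$$s\in L(p)\iff N(t,s)\subseteq L(p)\cup L(q).$$

*Proof.* If $s\in L(p)$, then $N(t,s)\subseteq L(r)\subseteq L(p)$ by Proposition 1.

Conversely, suppose that $N(t,s)\subseteq L(p)\cup L(q)$, and let $X$ be a variable of $r$. By (1), the least generalization of any two neighbors at $X$ is $t[X\leftarrow Z]$ for a variable $Z$, and this pattern has $t$ as an instance. Since $t\notin L(q)$, Proposition 1 shows that at most one neighbor at $X$ is in $L(q)$. Hence two neighbors at $X$ are in $L(p)$.

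List $t$, together with two such neighbors for each variable of $r$, as $r\theta_1,\ldots,r\theta_m\in L(p)$. In the two entries chosen for $X$, the values of $X$ have different principal functors, while every other variable has the same value in both. Thus $lg(X\theta_1,\ldots,X\theta_m)$ is a variable, and different $X$ give different variables. By (1), $lg(r\theta_1,\ldots,r\theta_m)$ is $r$ with its variables renamed. Proposition 1 now gives $s\in L(r)\subseteq L(p)$. $\square$

### 4.3 The algorithm and its correctness and complexity

The procedure in Figure 1 tries every positive example as the $t$ of Lemma 2.

> **Procedure:** $SPLIT(T,F)$
> **Input:** Positive examples $T$ and negative examples $F$.
> **Given:** A minimally consistent membership oracle.
> **Output:** A member of $\mathcal{TP}^2$ consistent with $\langle T,F\rangle$, or "Fail".
> **begin**
> &emsp;**for each** $t\in T$ **do**
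> &emsp;&emsp;$S_t:=\{s\in T\mid$ the oracle answers "Yes" for every $u\in N(t,s)\}$;
> &emsp;&emsp;$H_t:=\{lg(S_t),\ lg(T-S_t)\}$;
> &emsp;&emsp;**if** $H_t$ is consistent with $\langle T,F\rangle$ **then** return $H_t$;
> &emsp;return "Fail";
> **end**

**Fig. 1.** A procedure that splits the positive examples in two

**Theorem 3.** *With any minimally consistent membership oracle, the following hold.*

1. *$SPLIT$ runs in time polynomial in $size(T\cup F)$ and makes at most $3|T|\,size(T)$ queries.*
2. *If some member of $\mathcal{TP}^2$ is consistent with $\langle T,F\rangle$, then $SPLIT$ returns such a member. Otherwise it returns "Fail".*

*Proof.* The pattern $lg(t,s)$ has at most $size(t)$ variables, so $|N(t,s)|\leq 3\,size(t)$. Summing over $t$ and $s$ gives the number of queries. Each neighbor is $t$ with some disjoint subterms replaced by one $c_i$, so its size is at most $size(t)\,size(c_i)$. Least generalizations and consistency checks take polynomial time. This proves the first statement.

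The procedure checks a hypothesis before returning it, so it returns "Fail" when $\mathcal{TP}^2$ has no consistent member. Suppose that there is a consistent member. Then the oracle holds $H=\{p,q\}$, where $q=\perp$ if $H$ has only one pattern. By minimality $p$ cannot be dropped, so some $t\in T$ lies in $L(p)-L(q)$. For this $t$, Lemma 2 gives $S_t=T\cap L(p)$, and therefore $T-S_t\subseteq L(q)$. By Proposition 1,

$$T\subseteq L(H_t)\subseteq L(p)\cup L(q).$$

The right-hand side is disjoint from $F$. Hence $H_t$ is consistent, and the procedure succeeds at this $t$ or earlier. $\square$

This completes the proof of [7, Theorem 17].

### 4.4 Subset queries and larger unions

The result of [7] for subset queries (Theorems 13 and 14 there) needs no separate algorithm.

**Corollary 4.** *Theorem 3 also holds with a minimally consistent oracle for restricted subset queries.*

*Proof.* A ground pattern $u$ has $L(u)=\{u\}$, so the subset query and the membership query for $u$ have the same answer. $\square$

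Unions of $k$ patterns are already handled by the adaptive learner of [2], under a condition on $\Sigma$. The argument above extends to them as well.

**Theorem 5.** *Let $k\geq 2$ and $|\Sigma|\geq k+1$. With a minimally consistent membership oracle, one can find a consistent member of $\mathcal{TP}^k$, or report that there is none, in polynomial time.*

*Proof.* Define the neighbors using $k+1$ ground patterns with different principal functors, and compute $S_t$ for every $t\in T$. Take the least generalizations of the distinct inclusion-minimal sets among the $S_t$. Return them if they form a consistent member of $\mathcal{TP}^k$, and return "Fail" otherwise. This takes polynomial time, and it remains to show that it succeeds when the oracle holds $\{p_1,\ldots,p_l\}$ with $l\leq k$.

Put $T_i=T\cap L(p_i)$. For every $t\in T_i$, Proposition 1 gives $S_t\supseteq T_i$. By minimality, some $t\in T_i$ belongs to no other $T_j$. For this $t$, the proof of Lemma 2 gives $S_t=T_i$. Indeed, each of the at most $k-1$ other languages contains at most one of the $k+1$ neighbors at a variable, so two of them are in $L(p_i)$ whenever all are accepted. Since no $T_i$ contains another, the minimal sets among the $S_t$ are exactly $T_1,\ldots,T_l$. By Proposition 1, $\{lg(T_1),\ldots,lg(T_l)\}$ is consistent. $\square$

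## 5 Concluding remarks

We have derived the main theorem of [7] from identity (1) and one pigeonhole step. The sets $N(t,s)$ depend only on the positive examples, so all the queries can be asked in a single round. We do not claim to use fewer queries than [7]: our bound grows with $|T|$, whereas the number of queries there is bounded in terms of the largest positive example alone.

In Theorem 3, minimality serves only to ensure that the oracle's hypothesis has no redundant pattern, and has at most two patterns when two suffice. The question raised in [7], of finding more natural oracles for the consistency problem, is not addressed here.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
2. H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, 185(1):47–62, 1997. Preliminary version in *Proc. ALT '95*.
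3. H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Proc. of the 2nd International Workshop on Nonmonotonic and Inductive Logic*, pp. 118–131, 1991. LNAI 659.
4. G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution free learning with local queries. arXiv:1603.03714, 2016.
5. A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51(3):367–373, 1995.
6. J.-L. Lassez, M. J. Maher, and K. Marriott. Unification revisited. In J. Minker, editor, *Foundations of Deductive Databases and Logic Programming*, pp. 587–625. Morgan Kaufmann, 1988.
7. H. Ishizaka, H. Arimura, and T. Shinohara. Finding tree patterns consistent with positive and negative examples using queries. In *Proc. ALT '94*, 1994. Journal version in *Annals of Mathematics and Artificial Intelligence*, 23:101–115, 1998. Statement numbers refer to the 1994 text.
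8. G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pp. 153–163. Edinburgh University Press, 1970.
9. J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. In *Machine Intelligence 5*, pp. 135–152. Edinburgh University Press, 1970.
10. L. Yang, A. Blum, and J. Carbonell. Learnability of DNF with representation-specific queries. In *Proc. ITCS 2013*. ACM, 2013.
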